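# Limits of Hamming-Distance Rules in Ordered Statistics Decoding: Rate Threshold and Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the hard rules of ordered statistics decoding (OSD), which observe the ordered reliabilities and the Hamming distances of codeword estimates, can be improved. We consider binary linear codes of length $n\to\infty$ and rate $R$ on a fixed binary-input Gaussian channel of capacity $C$, and allow a rule unlimited memory and computation. For every capacity-achieving sequence of codes, we prove that the Hamming distances of all codewords together leave the success probability of each reprocessing order asymptotically at its prior value. We then bound the average number of test error patterns (TEPs) at error rate $\epsilon$, for $\sqrt n\ll\ln(1/\epsilon)\ll n$ and TEP orders chosen before any distance is observed. Write this number as $L\epsilon^{\theta+o(1)}$, where $L$ is the size of the shortest adequate fixed list on the most reliable positions. On random linear codes, a soft rule attains the genie-aided value $\theta=1$ at every $R<C$, and a hard rule attains it below an explicit threshold $R_{\rm H}<C$. Between $R_{\rm H}$ and $C$, the best hard exponent drops to an explicit $\theta_0<1$, which is attained by a stopping rule that reads no distance. For arbitrary linear codes, hard rules obey $\theta\le\theta_0+O(C-R)$.

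## I. Introduction

Low-latency links use short codes, and the best short linear codes often lack an efficient soft-decision decoder of their own. Ordered statistics decoding (OSD) [2] applies to all of them. It selects the most reliable basis (MRB), adds test error patterns (TEPs) to the hard decisions on that basis, and re-encodes the results. Its cost is governed by the average number $N_a$ of re-encoded TEPs.

Many rules have been designed to reduce $N_a$. A stopping rule based on the syndrome weight was given in [3], and a discarding rule based on the best metric found so far in [4]. Later rules use estimated probabilities [5], the expected weight of the parity errors [6], or a trained network [7]. However, each of these works evaluates particular rules. The number of TEPs needed when a genie stops the decoder at the correct estimate was analyzed in [8]. That benchmark does not show which observations a rule needs in order to approach it.

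Yue, Shirvanimoghaddam, Vucetic, and Li [1] developed two parallel families of rules. Their hard individual stopping rule (HISR), hard group stopping rule (HGSR), and hard discarding rule (HDR) are built on the Hamming distance. The soft counterparts, such as the soft individual stopping rule (SISR), are built on the weighted Hamming distance (WHD). They argue that the Hamming distance is a useful indicator of decoding success, although the soft rules do better in their simulations. It has remained unclear whether this gap belongs to the particular rules or to the Hamming distance itself. A better hard rule might remember every distance, exploit the structure of the code, or be paired with a code designed for it.

In this paper, we show that near capacity, and for long codes, none of these measures closes the gap. The contributions are as follows.

- We prove that, for every reliably decodable linear code, the Hamming distances retain only an $O(C-R)$ share of the information about a small change in the noise level (Theorem 1). For capacity-achieving codes, the hard success probability of a reprocessing order therefore converges to its prior value (Theorem 2).

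- We bound $N_a$ from below for every hard stopping rule and every linear code, when the TEP order does not depend on observed distances and $\sqrt n\ll\ln(1/\epsilon)\ll n$ (Theorem 3). For random codes we give matching rules (Theorem 4). The HISR has the optimal exponent below a threshold $R_{\rm H}$. Between $R_{\rm H}$ and $C$, the optimal hard exponent is attained by ignoring the distances.

- We show that even adaptive hard discarding needs exponentially many TEPs when $R>R_{\rm H}$, for random codes and for extended BCH (eBCH) codes (Proposition 1).

The first two contributions do not follow from a coding converse. A stopping rule does not have to find the codeword, since it can profit from merely estimating how noisy the MRB is. Noise levels can indeed be estimated from the syndromes of sparse codes, as shown by Lechner and Pacher [9], who also argue informally that good codes near capacity have nearly uniform syndromes. It is known that such codes have outputs within divergence $o(n)$ of the capacity-achieving law [10] and carry little extrinsic information above capacity [11]. However, a divergence of $o(n)$ leaves room to reveal the number of MRB errors exactly. Theorem 1 rules this out.

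Section II defines the rules. Section III studies the output statistics of linear codes, and Section IV applies them to the Hamming distances. Section V treats complexity, Section VI gives comparisons, and Section VII concludes.

*Notation:* Entropies $H$ and divergences $D$ are in nats, and $h(\cdot)$ and $d(\cdot\|\cdot)$ are their binary versions. Rates and capacities are in bits. The Hamming weight is $w(\cdot)$, and $\mathbf x_{\sim i}$ is $\mathbf x$ without coordinate $i$. We write $\mathbb E[X;\mathcal A]=\mathbb E[X\mathbf 1_{\mathcal A}]$. The symbol $O_Q(\cdot)$ denotes a bound in probability under $Q$, and $a\ll b$ means $a=o(b)$.

## II. Preliminaries

A uniform codeword $\mathbf c$ of a binary linear code $\mathcal C(n,k)$ is received as $r_i=(-1)^{c_i}+\nu_i$, where the $\nu_i$ are independent $\mathcal N(0,1/\gamma)$ variables. The signal-to-noise ratio (SNR) $\gamma$ is fixed. Let $\mathbf y$ be the hard decision, $\mathbf z=\mathbf y\oplus\mathbf c$ the error vector, and $\alpha_i=|r_i|$ the reliability. The pairs $(\alpha_i,z_i)$ are i.i.d. and independent of $\mathbf c$, with

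$$\Pr(z_i=1\mid\alpha_i=a)=p(a)=\frac1{1+e^{2\gamma a}}.$$

We call this model $P$. Let $A\sim P_A$ be a generic reliability, and define $t_u$ by $\Pr(A>t_u)=u$. The capacity is $C=1-\mathbb E[h(p(A))]/\ln2$.

Let $\alpha_{(1)}>\dots>\alpha_{(n)}$ be the sorted reliabilities. The MRB $B=(b_1,\dots,b_k)$ is found by scanning the positions in this order and keeping each one whose generator-matrix column is independent of those already kept. Thus $\alpha_{b_j}\le\alpha_{(j)}$. We never assume that $B$ consists of the $k$ most reliable positions. The vector $\widetilde{\boldsymbol\alpha}$ lists the reliabilities on $B$ and then the remaining ones, each part in descending order.

For a TEP $\mathbf e$, the estimate $\mathbf c_{\mathbf e}$ is the codeword equal to $\mathbf y_B\oplus\mathbf e$ on $B$. Its difference pattern is $\mathbf d_{\mathbf e}=\mathbf c_{\mathbf e}\oplus\mathbf y$, its Hamming distance is $w(\mathbf d_{\mathbf e})$, and its WHD is $\sum_i\alpha_id_{\mathbf e,i}$. The correct TEP is $\mathbf z_B$. We define the *hard view* as

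$$\mathcal V=(\mathcal C,\mathbf y,B,\widetilde{\boldsymbol\alpha}).$$

It determines all $2^k$ Hamming distances. It omits only which parity position carries which reliability.

A *search* consists of an ordered list of TEPs, chosen as a function of $(\mathcal C,B,\widetilde{\boldsymbol\alpha})$, and a stopping index $N$. The first $N$ TEPs are re-encoded, and $N_a=\mathbb E[N]$. In general $N$ may depend on everything, including $\mathbf c$. The search is *hard* if $N$ is a function of $\mathcal V$, and *blind* if $N$ is a function of $\widetilde{\boldsymbol\alpha}$. Independent randomization is allowed. The HISR, the HGSR, and the rule of [3] give hard searches, and the HDR is a choice of list.

A search *misses* if it does not re-encode $\mathbf z_B$. The frame error rate is at least the miss probability, however the output is selected from the estimates. In particular, a hard search may still select its output by WHD.

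Throughout, $k/n\to R\in(0,1)$. A sequence of codes is *reliable* if $H(\mathbf c\mid\mathbf r)=o(n)$. By Fano's inequality, this holds whenever some decoder has vanishing error rate. A reliable sequence has $R\le C$, and it is *capacity-achieving* if $R=C$.

The *random code* is a uniformly chosen $k$-dimensional subspace known to the decoder. All probabilities and expectations then include this choice, and $\Pr(\mathbf x\in\mathcal C)\le2^{k-n}$ for $\mathbf x\ne\mathbf0$.

Suppose the receiver forgets the values of all reliabilities below $t_u$. With $\bar p_u=\mathbb E[p(A)\mid A\le t_u]$, the capacity becomes

$$C_{\rm H}(u)=1-\frac{\mathbb E[h(p(A));A>t_u]+(1-u)h(\bar p_u)}{\ln2}.\tag{1}$$

Strict concavity of $h$ gives $0<C_{\rm H}(u)<C$ for $u<1$. Differentiation gives $C_{\rm H}'(u)=d(p(t_u)\|\bar p_u)/\ln2$, which lies in $(0,1)$ because $p(t_u)<\bar p_u<1/2$. Hence there is a unique $R_{\rm H}\in(0,C)$ with

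$$C_{\rm H}(R_{\rm H})=R_{\rm H},\tag{2}$$

and $C_{\rm H}(R)-R$ has the sign of $R_{\rm H}-R$.

## III. Output Statistics of Linear Codes

### A. Comparison of Channels

We describe a symmetric channel by a random bias $W\in[0,1]$. The receiver observes i.i.d. copies $\mathbf W=(W_1,\dots,W_n)$ and a word $\mathbf y$, in which $c_i$ has been flipped with probability $(1-W_i)/2$. The Gaussian channel has $W_{\rm G}=\tanh(\gamma A)$. The *deficiency* of the code on $W$ is

$$\Delta(W)=n\ln2-H(\mathbf y\mid\mathbf W,\mathcal C).$$

We also define

$$\varphi(x)=\ln2-h\Big(\frac{1-x}2\Big)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)},\qquad\Phi_W(m)=\mathbb E[\varphi(mW)].\tag{3}$$

The next lemma is a form of the less-noisy comparison of Körner and Marton [12]. See [13] for other uses of channel comparisons in the analysis of codes.

**Lemma 1.** *For any channels $W$ and $W'$,*

$$\Delta(W')\le\Delta(W)+n\max_{0\le m\le1}\big(\Phi_{W'}(m)-\Phi_W(m)\big).$$

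*Proof:* Fix the code, and replace $W$ by $W'$ one position at a time. At position $i$, let $m_i=\mathbb E[(-1)^{c_i}\mid\mathbf y_{\sim i},\mathbf W_{\sim i}]$. Then

$$H(\mathbf y\mid\mathbf W)=H(\mathbf y_{\sim i}\mid\mathbf W_{\sim i})+\ln2-\mathbb E[\varphi(m_iW_i)].$$

Neither the first term nor $m_i$ depends on the channel at $i$, and $m_i$ is independent of $W_i$. Summing the $n$ changes proves the lemma. ∎

We use a channel that is coarser than the Gaussian channel on unreliable positions and slightly better on the others. For $\tau>0$ and $0\le s<1/2$, let

$$W_{\tau,s}=\begin{cases}W_{\rm G}^{\,1-2s},&A>\tau,\\ \mathbb E[W_{\rm G}\mid A\le\tau],&A\le\tau.\end{cases}\tag{4}$$

For a set $T$ of positions, let $U(T)$ be the set of positions whose columns are not spanned by those in $T$. The codes are *saturated at $u$* if $\mathbb E|U(T)|=o(n)$ when $T$ includes each position independently with probability $u$. Note that $U(T)$ shrinks as $T$ grows.

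**Lemma 2.**

*(a) A reliable sequence is saturated at every $u>C$. For every $\tau>0$ there is an $s\in(0,1/2)$, depending only on $\gamma$ and $\tau$, such that $\Delta(W_{\tau,s})\le(C-R)n+o(n)$.*

*(b) The random code is saturated at every $u>R$. If $R>R_{\rm H}$, there are $\tau\in(0,t_R)$ and $s\in(0,1/2)$ such that $\Delta(W_{\tau,s})=o(n)$.*

*Proof:* (a) Since $H(\mathbf y\mid\boldsymbol\alpha)=H(\mathbf z\mid\boldsymbol\alpha)+I(\mathbf c;\mathbf r)$,

$$\Delta(W_{\rm G})=(nC-k)\ln2+o(n).\tag{5}$$

The function $\varphi(x)-x^2/2$ is convex. Jensen's inequality therefore gives

$$\Phi_{W_{\rm G}}(m)-\Phi_{W_{\tau,0}}(m)\ge vm^2,\qquad v=\tfrac12\Pr(A\le\tau)\operatorname{Var}(W_{\rm G}\mid A\le\tau)>0.$$

The series in (3) gives

$$\Phi_{W_{\tau,s}}(m)-\Phi_{W_{\tau,0}}(m)\le m^2\big(\Phi_{W_{\tau,s}}(1)-\Phi_{W_{\tau,0}}(1)\big).$$

The bracket is at most $v$ for small $s>0$. Lemma 1 and (5) now bound $\Delta(W_{\tau,s})$ as claimed.

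Next, the coefficients in (3) sum to $\ln2$. Chebyshev's sum inequality gives $\varphi(mx)\ge\varphi(m)\varphi(x)/\ln2$, so $\Phi_{W_{\rm G}}(m)\ge C\varphi(m)$. The right side is the function $\Phi$ of the erasure channel of capacity $C$. That channel has deficiency $(nC-g(C))\ln2$, where $g(u)$ is the expected rank of the columns in $T$. Lemma 1 and (5) yield $g(C)\ge k-o(n)$.

The derivative $g'(u)=\sum_i\Pr(i\in U(T\setminus\{i\}))$ is nonincreasing and is at least $\mathbb E|U(T)|$. For $u>C$ it is at most $(k-g(C))/(u-C)=o(n)$.

(b) The set $U(T)$ is nonempty only if a nonzero codeword vanishes on $T$. Given $T$, this has probability at most $2^{k-|T|}$, which proves saturation.

If $R>R_{\rm H}$, continuity gives $\tau<t_R$ and $s>0$ for which $W_{\tau,s}$ has capacity below $R$. Let $\pi$ be the law of the error vector $\mathbf z$ of this channel given $\mathbf W$. Averaging over the code by Jensen's inequality,

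$$\Delta(W_{\tau,s})=\mathbb E\ln\big(2^{n-k}\pi(\mathbf z+\mathcal C)\big)\le\mathbb E\ln\big(1+2^{n-k}\pi(\mathbf z)\big).$$

The last logarithm is $O(n)$ and tends to zero in probability by the law of large numbers. ∎

### B. Changing the Noise Level

A *flip of intensity* $\lambda$ inverts a bit with probability $(1-e^{-2\lambda})/2$. Intensities add when independent flips are composed. A position of reliability $a$ has intensity

$$\lambda(a)=-\tfrac12\ln\tanh(\gamma a)\ge e^{-2\gamma a}\ge p(a).\tag{6}$$

For a positive distribution $\mu$ on $\{0,1\}^n$, let $\mu^{\mathbf a}$ result from independent flips of intensities $a_1,\dots,a_n$. Define

$$\chi_i(\mu)=\sum_{\{\mathbf x,\mathbf x'\}}\frac{(\mu(\mathbf x)-\mu(\mathbf x'))^2}{\mu(\mathbf x)+\mu(\mathbf x')}=\mathbb E_\mu\Big[\mathbb E_\mu[(-1)^{x_i}\mid\mathbf x_{\sim i}]^2\Big]\le1,$$

where the sum runs over unordered pairs that differ only at $i$. The first inequality below is a discrete analogue of entropy estimates for two diffusions with different coefficients [14]. The second is the standard entropy-production bound.

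**Lemma 3.** *Let $\mathbf a,\mathbf a'\ge\mathbf0$, with $a_i'=0$ whenever $a_i=0$. Then*

$$D(\mu^{\mathbf a'}\|\mu^{\mathbf a})\le2\sum_{i:a_i>0}\frac{(a_i'-a_i)^2}{a_i}\chi_i(\mu),\tag{7}$$

$$2\sum_ia_i\chi_i(\mu^{\mathbf a})\le n\ln2-H(\mu).\tag{8}$$

*Proof:* Each $\chi_i$ is convex and invariant under translations of the cube, so flips cannot increase it.

For $0\le t\le1$, put $f=\mu^{t\mathbf a'}$ and $g=\mu^{t\mathbf a}$. Then

$$\frac{d}{dt}D(f\|g)=\sum_{\mathbf x}\Big(\dot f\ln\frac fg-\dot g\,\frac fg\Big).$$

Consider a pair of points that differ at $i$, with $a_i>0$. Label the values on it $f_0\ge f_1$ and $g_0,g_1$, and set $\omega=\ln\frac{f_1g_0}{f_0g_1}$. Flips at $i$ contribute $a_i'(f_1-f_0)$ to $\dot f_0$ and $a_i(g_1-g_0)$ to $\dot g_0$, and the opposite amounts at the other point. The pair thus contributes

$$a_i'(f_0-f_1)\omega-a_if_0(e^\omega-1)-a_if_1(e^{-\omega}-1)\le\xi\omega-a_if_0(e^\omega-1),$$

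where $\xi=a_i'(f_0-f_1)+a_if_1>0$ and we used $e^{-\omega}-1\ge-\omega$. The maximum over $\omega$ is

$$\xi\ln\frac{\xi}{a_if_0}-\xi+a_if_0\le\frac{(\xi-a_if_0)^2}{a_if_0}\le\frac{2(a_i'-a_i)^2}{a_i}\cdot\frac{(f_0-f_1)^2}{f_0+f_1}.$$

Summing over pairs, using $\chi_i(f)\le\chi_i(\mu)$, and integrating over $t$ gives (7).

The same pair contributes $a_i(g_0-g_1)\ln(g_0/g_1)\ge2a_i(g_0-g_1)^2/(g_0+g_1)$ to $dH(g)/dt$. Since $\chi_i(g)\ge\chi_i(\mu^{\mathbf a})$, integration gives (8). ∎

## IV. The Hamming Distances in OSD

We work in one of two settings, with $s$ supplied by Lemma 2.

- *Setting (a):* the codes are reliable, $\tau\in(0,t_C)$ is fixed, and $\eta=C-R$. Unless stated otherwise, $\tau=t_C/2$.
- *Setting (b):* the code is random, $R>R_{\rm H}$, $\tau$ is given by Lemma 2(b), and $\eta=0$.

In both settings, $\Delta(W_{\tau,s})\le\eta n+o(n)$, and the codes are saturated at some $u<\Pr(A>\tau)$.

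### A. Information About the Noise Level

Let $T=\{i:\alpha_i>\tau\}$, let $U=U(T)$, and let $J$ contain the remaining positions. Define

$$\Gamma=\big(\mathcal C,\ T,\ \boldsymbol\alpha_{T\cup U},\ \text{the multiset }\{\alpha_j:j\in J\}\big).$$

Every position in $J$ is spanned by more reliable positions, so $B\subseteq T\cup U$. It follows that $\Gamma$ determines $B$ and $\widetilde{\boldsymbol\alpha}$. Hence $(\Gamma,\mathbf y)$ determines the hard view $\mathcal V$.

**Theorem 1.** *In either setting, let $Q$ be a model, depending on $n$, that differs from $P$ as follows. The reliabilities are i.i.d. with law $Q_A$, where $dQ_A/dP_A\to1$ uniformly. Given the reliabilities and the code, the errors are independent with intensities $\lambda(\alpha_i)+\delta_i$. Each $\delta_i$ is a function of $\Gamma$, vanishes for $i\in J$, and satisfies*

$$\delta_i\ge-s\lambda(\alpha_i),\qquad\delta_i^2\le\kappa\,\lambda(\alpha_i)$$

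*for a number $\kappa=\kappa_n$. Then*

$$D(Q_{\Gamma,\mathbf y}\|P_{\Gamma,\mathbf y})\le nD(Q_A\|P_A)+\kappa n\big(K_1\eta+o(1)\big),\tag{9}$$

*where $K_1$ depends only on $\gamma$, $\tau$, and $s$.*

*Proof:* The divergence of $\Gamma$ is at most $nD(Q_A\|P_A)$. By the chain rule, it remains to bound the conditional divergence of $\mathbf y$. All averages over reliabilities below use $Q_A$. Saturation gives $\mathbb E|U|=o(n)$.

Given $\Gamma$, the reliabilities on $J$ are a uniformly random arrangement of their multiset under both models. Thus $\mathbf z_J$ has the same exchangeable conditional law under both, and it is conditionally independent of the other errors.

Let $\mu_-$ be the conditional law of $\mathbf y$ given $\Gamma$ when the intensities on $T\cup U$ are lowered to $(1-2s)\lambda(\alpha_i)$. Put $a_i=s\lambda(\alpha_i)$ on $T\cup U$, put $a_i=0$ on $J$, and let $\mu=\mu_-^{\mathbf a}$. Then $P_{\mathbf y|\Gamma}=\mu^{\mathbf a}$ and $Q_{\mathbf y|\Gamma}=\mu^{\mathbf a+\boldsymbol\delta}$. By (7),

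$$\mathbb E\,D(Q_{\mathbf y|\Gamma}\|P_{\mathbf y|\Gamma})\le\frac{2\kappa}s\Big(\mathbb E\sum_{i\in T}\chi_i(\mu)+\mathbb E|U|\Big).\tag{10}$$

For $i\in T$, we have $\chi_i(\mu)=(\tanh\gamma\alpha_i)^{2-2s}M_i$. Here $M_i$ is the mean square of the estimate of $(-1)^{c_i}$ from the other outputs, and it does not involve $\alpha_i$. Given $T$, the variable $\alpha_i$ is independent of the code and the other reliabilities. Therefore

$$\mathbb E\sum_{i\in T}\lambda(\alpha_i)\chi_i(\mu)=\bar\lambda\,\mathbb E\sum_{i\in T}\chi_i(\mu),\qquad\bar\lambda=\frac{\mathbb E[\lambda(A)W_{\rm G}^{2-2s};A>\tau]}{\mathbb E[W_{\rm G}^{2-2s};A>\tau]}.$$

The number $\bar\lambda$ tends to a positive limit $\bar\lambda_0$ depending only on $\gamma,\tau,s$. Applying (8) to $\mu_-$ yields

$$2s\bar\lambda\,\mathbb E\sum_{i\in T}\chi_i(\mu)\le n\ln2-\mathbb EH(\mu_-).\tag{11}$$

To bound the right side, let $\mathbf y^*$ be the output when the intensities are lowered to $(1-2s)\lambda(\alpha_i)$ on $T$ only. Let $\Gamma_0=(\mathcal C,T,\boldsymbol\alpha_T)$, which determines $U$ and $J$. Given $w(\mathbf z_J)$ and either $\Gamma$ or $\Gamma_0$, the vector $\mathbf z_J$ is uniform among vectors of that weight. Hence

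$$\begin{aligned}\mathbb EH(\mu_-)&\ge H(\mathbf y^*_{T\cup J}\mid\Gamma,w(\mathbf z_J))=H(\mathbf y^*_{T\cup J}\mid\Gamma_0,w(\mathbf z_J))\\&\ge H(\mathbf y^*\mid\Gamma_0)-\ln(n+1)-\mathbb E|U|\ln2.\end{aligned}$$

Now $n\ln2-H(\mathbf y^*\mid\Gamma_0)$ is the deficiency on the channel (4) formed with $Q_A$ in place of $P_A$. The function $\Phi$ of that channel converges uniformly to $\Phi_{W_{\tau,s}}$. By Lemma 1, the right side of (11) is thus at most $\eta n+o(n)$. Substitution into (10) proves (9) with $K_1=1/(s^2\bar\lambda_0)$. ∎

### B. Hard Success Probability

Reprocessing up to order $i$ reaches the transmitted codeword exactly when $w(\mathbf z_B)\le i$. The HGSR of [1] evaluates the probability of this event given $\widetilde{\boldsymbol\alpha}$ and the minimum Hamming distance found. The next theorem conditions on the whole hard view.

**Theorem 2.** *For every capacity-achieving sequence of linear codes, and for the random code with $R>R_{\rm H}$,*

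$$\mathbb E\max_{0\le i\le k}\Big|\Pr\big(w(\mathbf z_B)\le i\mid\mathcal V\big)-\Pr\big(w(\mathbf z_B)\le i\mid\widetilde{\boldsymbol\alpha}\big)\Big|\to0.$$

*The same holds when $\mathcal V$ is replaced by any function of it that determines $\widetilde{\boldsymbol\alpha}$.*

*Proof:* In both cases $\eta=0$. Write $p_j=p(\alpha_j)$ and $v=\sum_{j\in B}p_j(1-p_j)$. This sum is at least the corresponding sum over the $k$ most reliable positions. So there is a $c_0>0$ for which the event $\mathcal G=\{v\ge c_0n\}$ has probability tending to one. Put

$$Z=\frac1{\sqrt v}\sum_{j\in B}(z_j-p_j),\qquad Z'=\frac1{\sqrt v}\sum_{j\in B\cap T}(z_j-p_j).$$

Then $\mathbb E[(Z-Z')^2;\mathcal G]\le\mathbb E|U|/(c_0n)\to0$. For each fixed real $\beta$, a Taylor expansion of the independent factors gives $\mathbb E[e^{\beta Z'}\mid\Gamma]\to e^{\beta^2/2}$ in probability.

Define $Q$ by $dQ/dP=e^{\beta Z'}/\mathbb E[e^{\beta Z'}\mid\Gamma]$ on $\mathcal G$, and $dQ/dP=1$ elsewhere. This preserves the law of the reliabilities. On $\mathcal G$, it shifts the log-odds of each error in $B\cap T$ by $\beta/\sqrt v$. Since $p_j\le p(\tau)<1/2$ there, $|\delta_j|=O(n^{-1/2})p_j$. By (6), Theorem 1 applies with $\kappa=O(1/n)$, so the divergence in (9) tends to zero.

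By Pinsker's inequality, the likelihood ratio of $(\Gamma,\mathbf y)$ tends to one in probability. Therefore

$$\mathbb E[e^{\beta Z'}\mid\Gamma,\mathbf y]\to e^{\beta^2/2}\quad\text{in probability.}$$

Realize all $n$ on one probability space. Every subsequence has a further subsequence along which this convergence is almost sure for all rational $\beta$. The continuity theorem for moment generating functions then shows that the conditional law of $Z'$ converges to $\mathcal N(0,1)$ in probability. The same holds for $Z$. Because the normal distribution function $F$ is continuous,

$$\mathbb E\sup_x\big|\Pr(Z\le x\mid\Gamma,\mathbf y)-F(x)\big|\to0.$$

By Jensen's inequality, this remains true under any coarser conditioning. The centering and scaling of $Z$ are functions of $\widetilde{\boldsymbol\alpha}$, so the theorem follows. ∎

## V. Complexity of Hard Decoding Techniques

### A. Stopping Rules

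Let the target $\epsilon=\epsilon_n$ satisfy

$$\sqrt n\ll\ln(1/\epsilon)\ll n.\tag{12}$$

Let $L$ be the least integer such that, with probability at least $1-\epsilon$, the error pattern on the $k$ most reliable positions is among its $L$ likeliest values given $\boldsymbol\alpha$. This fixed-list benchmark does not depend on the code. Define

$$V_A=\operatorname{Var}\,h\big(p(\max\{A,t_R\})\big),\qquad V_Z=\mathbb E\big[p(A)(1-p(A))(2\gamma A)^2;A>t_R\big],$$

$$\theta_0=\frac{V_A}{V_A+V_Z}\in(0,1).\tag{13}$$

Informally, the logarithm of the index of the correct TEP fluctuates for two reasons. The reliabilities contribute variance $nV_A$, and the errors contribute $nV_Z$. A blind search can adapt only to the first.

**Theorem 3.** *Assume (12), and let a search have miss probability at most $\epsilon$.*

1. *For any linear codes, fixed or random, $N_a\ge L\epsilon^{1+o(1)}$.*
2. *For any reliable sequence of linear codes, a hard search satisfies*
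$$N_a\ge L\,\epsilon^{\theta_0+K(C-R)+o(1)},$$
*where $K$ depends only on $\gamma$.*
3. *For the random code with $R>R_{\rm H}$, a hard search satisfies $N_a\ge L\epsilon^{\theta_0+o(1)}$.*

*Proof:* See Appendices A and B. ∎

If the frame error rate is at most $\epsilon$, the codes are automatically reliable. Part 2 then needs no assumption on the codes beyond linearity.

To match these bounds, we use the HISR and SISR in the form given in [1, Sec. VIII-A]. Let $\Pi$ be a product distribution on $\{0,1\}^n$. For the SISR, its parameters are the $p(\alpha_i)$. For the HISR, the parameters outside $B$ are replaced by their arithmetic mean. Each rule outputs the first estimate for which

$$\Pi(\mathbf d_{\mathbf e})\ge\vartheta\,2^{k-n}\big(1-\Pr(\mathbf z_B=\mathbf e\mid\widetilde{\boldsymbol\alpha})\big).\tag{14}$$

Here $\vartheta=\mathrm P_t/(1-\mathrm P_t)$, and $\mathrm P_t\in(0,1)$ is any fixed success threshold.

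**Theorem 4.** *Assume (12), and consider the random code with TEPs listed by decreasing likelihood. Frame error rate at most $\epsilon$ is achieved by*

1. *the SISR on a truncated list, with $N_a\le L\epsilon^{1+o(1)}$, if $R<C$;*
2. *the HISR on a truncated list, with $N_a\le L\epsilon^{1+o(1)}$, if $R<R_{\rm H}$;*
3. *a blind search with minimum-WHD output, with $N_a\le L\epsilon^{\theta_0+o(1)}$, if $R<C$.*

*Proof:* See Appendix C. ∎

Combining the two theorems gives the exact exponent.

**Corollary 1.** *Assume (12). For the random code, the least $N_a$ of a hard search with frame error rate at most $\epsilon$ is*

$$N_a=\begin{cases}L\epsilon^{1+o(1)},&R<R_{\rm H},\\L\epsilon^{\theta_0+o(1)},&R_{\rm H}<R<C.\end{cases}$$

*Remark 1:* The lower bounds use only that $N$ is a function of $(\Gamma,\mathbf y)$, and setting (a) permits arbitrarily small $\tau$. Theorem 3(2) therefore also covers rules based on a quantized WHD, provided that all reliabilities below some fixed positive level receive the same weight. The constant $K$ then depends on that level as well.

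### B. Discarding Rules

A discarding rule that reacts to observed Hamming distances is not a search in the sense of Section II. However, the set of TEPs that it re-encodes is still a function of $\mathcal V$.

**Proposition 1.** *Suppose the codes are saturated at every $u>u_0$, where $u_0<1$, and fix $\xi>0$. A set of at most $2^{n(R-C_{\rm H}(u_0)-\xi)}$ TEPs chosen from $\mathcal V$ contains $\mathbf z_B$ with probability tending to zero.*

*Proof:* Choose $u\in(u_0,1)$ with $C_{\rm H}(u)<C_{\rm H}(u_0)+\xi/4$, and form $\Gamma$ with $\tau=t_u$. By exchangeability on $J$,

$$\Pr(\mathbf z\mid\Gamma)\le\binom{|J|}{w(\mathbf z_J)}^{-1}\prod_{i\in T}\Pr(z_i\mid\alpha_i).$$

By saturation and the law of large numbers, this is at most $2^{-n(1-C_{\rm H}(u_0)-\xi/2)}$ with probability tending to one.

Given $\Gamma$, each of the $2^n$ values of $\mathbf y$ yields one candidate for $\mathbf z$ per chosen TEP. Each such pair $(\mathbf y,\mathbf z)$ has probability $2^{-k}\Pr(\mathbf z\mid\Gamma)$. The pairs that obey the preceding bound have total probability at most $2^{-n\xi/2+o(n)}$. ∎

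By Lemma 2, one may take $u_0=C$ for any reliable sequence and $u_0=R$ for the random code. One may also take $u_0=R$ for extended primitive narrow-sense BCH codes. Indeed, Kudekar et al. [15] prove that doubly transitive linear codes of limiting rate $R\in(0,1)$, including these codes, have vanishing bit-erasure probability at every channel erasure probability below $1-R$. This is exactly saturation. In particular, for eBCH codes with $R>R_{\rm H}$, the probability that the HISR stops on the transmitted codeword tends to zero, whatever its threshold.

## VI. Comparisons

The genie-aided count studied in [8] corresponds to exponent $1$. Theorem 3(1) and Theorem 4(1)–(2) establish this benchmark in our regime by standard tools: change of measure as in [16], Arıkan's inequality [17], and threshold decoding [18]. The new bounds are Theorem 3(2)–(3). To our knowledge, they are the first to separate a whole class of OSD stopping rules from the genie. When $0<C-R<(1-\theta_0)/K$, every hard search on every linear code needs $\epsilon^{-\Omega(1)}$ times as many TEPs as the SISR on the random code, at the same error target satisfying (12).

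A coarse numerical integration, which no proof uses, indicates the size of the effect. The capacity equals $1/2$ at an SNR of $0.19$ dB, while $R_{\rm H}=1/2$ at about $0.55$ dB. At $R=C=1/2$, one finds $\theta_0\approx0.08$.

The interval is wider at low rates. From (1) and $\varphi(x)\le x^2\ln2$,

$$C_{\rm H}(0)\le C_{\rm H}(u)\le C_{\rm H}(0)+\mathbb E[\gamma^2A^2;A>t_u].$$

The last term is $o(\gamma)$ as $\gamma,u\to0$, and $C_{\rm H}(0)$ is the hard-decision capacity. Hence $R_{\rm H}/C\to2/\pi$ as $\gamma\to0$, which is the classical loss of $1.96$ dB.

These results are asymptotic, and $K$ has not been optimized. They do not conflict with the savings simulated in [1] at length $64$. The hard-rule bounds also do not cover the variant in [1, Sec. VIII-B] that applies the HISR only after a WHD comparison, since that variant uses the parity reliabilities.

## VII. Conclusion

We bounded the usefulness of Hamming distances in OSD for long linear codes. For every capacity-achieving sequence, they asymptotically leave the success probability of each reprocessing order unchanged. For random codes under (12), the optimal exponent of a hard search falls from $1$ to $\theta_0$ at $R_{\rm H}$. We do not know whether the term $K(C-R)$ in Theorem 3 can be removed, that is, whether specially designed codes can beat $\theta_0$ at a fixed rate between $R_{\rm H}$ and $C$.

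## Appendix A. A Tilted Law for the Reliabilities

Write $\ell=\ln(1/\epsilon)$ and $R_n=k/n$. For $0<\rho\le1/2$, put $q(a)=p(a/(1+\rho))$ and

$$h_\rho(a)=\frac{1+\rho}\rho\ln\Big(p(a)^{\frac1{1+\rho}}+(1-p(a))^{\frac1{1+\rho}}\Big).$$

This Rényi entropy decreases in $a$ from $\ln2$ to $0$, and it tends uniformly to $h(p(a))$ as $\rho\to0$. Direct substitution gives

$$\rho h_\rho(a)=\rho h(q(a))-d(q(a)\|p(a)).\tag{15}$$

With $x=2\gamma a/(1+\rho)$, the log-odds of $q(a)$ and $p(a)$ differ by $\rho x$, and $q(a)\le e^{-x}$. Taylor's theorem gives

$$d(q(a)\|p(a))\le\tfrac12\rho^2x^2e^{-x}\le\rho^2,\qquad\frac{d(q(a)\|p(a))}{\rho^2}\to\tfrac12p(a)(1-p(a))(2\gamma a)^2.\tag{16}$$

For $t\in[0,\infty]$ and $0<\beta\le\rho$, define

$$X=\sum_{j\le k}h_\rho(\alpha_{(j)}),\qquad\psi_t(a)=\min\{h_\rho(a),h_\rho(t)\}-(1-R_n)h_\rho(t),$$

$$\Lambda(\beta,t)=\ln\mathbb Ee^{\beta\psi_t(A)},\qquad\Lambda(\beta)=\max_t\Lambda(\beta,t).$$

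We have $X=\sum_i\psi_t(\alpha_i)$ at $t=\alpha_{(k)}$. Moreover, $\psi_t(a)$ is $1$-Lipschitz in the value $h_\rho(t)\in[0,\ln2]$. Rounding this value down to a multiple of $1/n$ and summing over the possibilities gives

$$\mathbb Ee^{\beta X}\le3n\,e^{n\Lambda(\beta)}.\tag{17}$$

Let $Q^{\beta,t}$ have density $e^{\beta\psi_t-\Lambda(\beta,t)}=1+O(\beta)$ relative to $P_A$. The derivative of $\Lambda(\beta,t)$ with respect to $h_\rho(t)$ is $\beta(R_n-Q^{\beta,t}(A>t))$. It is positive at $h_\rho(t)=0$ and negative at $h_\rho(t)=\ln2$. So every maximizer satisfies

$$Q^{\beta,t}(A>t)=R_n.\tag{18}$$

Any solution tends to $t_R$ as $\rho\to0$ and $n\to\infty$. Near $t_R$, the $t$-derivative of the left side is $-f_A(t)+O(\beta)<0$, where $f_A$ is the density of $A$. Thus, for small $\rho$ and large $n$, the maximizer is unique and continuous in $(\beta,\rho)$.

From now on, let $t$ be the maximizer for $\beta=\rho$, and let $Q_A=Q^{\rho,t}$. Define

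$$\bar H=\mathbb E_{Q_A}[h(q(A));A>t],\quad D_A=D(Q_A\|P_A),\quad D_Z=\mathbb E_{Q_A}[d(q(A)\|p(A));A>t].$$

By (18), $\mathbb E_{Q_A}\psi_t(A)=\mathbb E_{Q_A}[h_\rho(A);A>t]$. Together with (15), this gives

$$\Lambda(\rho)=\rho\bar H-D_A-D_Z.$$

Since $\psi_t$ is bounded and its variance tends to $V_A$, we have $D_A=\rho^2(V_A/2+o(1))$. By (16) and bounded convergence, $D_Z=\rho^2(V_Z/2+o(1))$. Continuity lets us choose $\rho=\rho_n\to0$ such that

$$n(D_A+D_Z)=(1-n^{-1/4})\ell.\tag{19}$$

It follows from (12) that

$$n\rho^2=\frac{(2+o(1))\ell}{V_A+V_Z},\quad nD_A=(\theta_0+o(1))\ell,\quad\rho\gg n^{-1/4},\quad\rho\sqrt n\ll n^{-1/4}\ell,\tag{20}$$

and hence

$$\frac{n\Lambda(\rho)+\ell+O(\ln n)}\rho=n\bar H+o(\ell).\tag{21}$$

Arıkan's inequality [17] states that the index $G$ of a sample from a distribution $\pi$, in order of decreasing probability, satisfies $\mathbb EG^\rho\le(\sum_x\pi(x)^{1/(1+\rho)})^{1+\rho}$. For the errors on the $k$ most reliable positions, given $\boldsymbol\alpha$, the right side is $e^{\rho X}$. Markov's inequality, (17), and (21) now give

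$$\ln L\le n\bar H+o(\ell).\tag{22}$$

## Appendix B. Proof of Theorem 3

We construct a model $Q$ under which every admissible search must run for a long time. We then show that a hard search has little power to distinguish $Q$ from $P$.

*1) The model.* Put

$$\delta(a)=\lambda\Big(\frac a{1+\rho}\Big)-\lambda(a)=\int_{1/(1+\rho)}^1\frac{\gamma a\,dv}{\sinh(2\gamma av)}.$$

This function decreases in $a$, and $\delta(a)\le\rho x/(2\sinh x)$ for $x=2\gamma a/(1+\rho)$. By (6), $\lambda(a)\ge e^{-3x/2}$. Hence $\delta(a)^2\le K_2\rho^2\lambda(a)$ for an absolute constant $K_2$.

Under $Q$, let the reliabilities be i.i.d. with law $Q_A$. Raise the intensity at $b_j$ by $\delta_{b_j}=\delta(\alpha_{(j)})$, and leave the positions outside $B$ unchanged. Since $0\le\delta_{b_j}\le\delta(\alpha_{b_j})$, this perturbation meets the conditions of Theorem 1 with $\kappa=K_2\rho^2$.

The errors at $b_j$ under $Q$ and $P$ arise from bits with parameters $q(\alpha_{(j)})$ and $p(\alpha_{(j)})$, respectively, by the same additional flip. Its intensity is $\lambda(\alpha_{b_j})-\lambda(\alpha_{(j)})\ge0$. So their divergence is at most $d(q(\alpha_{(j)})\|p(\alpha_{(j)}))$, and the entropy under $Q$ is at least $h(q(\alpha_{(j)}))$.

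*2) Concentration.* By (18), the set $\{i:\alpha_i>t\}$ and the set of the $k$ most reliable positions differ in $O_Q(\sqrt n)$ elements.

The reliability part of $\ln(dQ/dP)$ is a sum of $n$ independent terms of size $O(\rho)$, with total mean $nD_A$. For the error part, condition on the reliabilities and the code. By step 1 and (16), its conditional mean is at most $nD_Z+O_Q(\rho^2\sqrt n)$. Each error probability under $Q$ lies between $p(\alpha_i)$ and $q(\alpha_i)$, so each term has conditional variance at most $\rho^2\sup_{x\ge0}x^2e^{-x}\le\rho^2$. Chebyshev's inequality, (19), and (20) give

$$Q\Big(\ln\frac{dQ}{dP}\le\ell-\tfrac12n^{-1/4}\ell\Big)\to1.\tag{23}$$

A miss has $P$-probability at most $e^{-\ell}$, so (23) implies $Q(\text{miss})\to0$.

Similarly, $-\ln Q(\mathbf z_B\mid\boldsymbol\alpha,\mathcal C)$ has conditional variance $O(n)$ and conditional mean at least $n\bar H-O_Q(\sqrt n)$. Put

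$$N_0=\exp\big(n\bar H-n^{1/4}\ell^{1/2}\big),$$

and note that $\sqrt n\ll n^{1/4}\ell^{1/2}\ll\ell$. Given $(\boldsymbol\alpha,\mathcal C)$, the list is independent of the errors. Its first $\lfloor N_0\rfloor$ entries therefore contain $\mathbf z_B$ with $Q$-probability tending to zero. Consequently,

$$Q(N\ge N_0)\to1.\tag{24}$$

The proof of (24) also applies with $B$ replaced by the $k$ most reliable positions and $N=L$. It gives $L\ge N_0$ for large $n$. With (22),

$$\ln L=n\bar H+o(\ell).\tag{25}$$

*3) Return to $P$.* We have $N_a\ge N_0\,P(N\ge N_0)$. By (23) and (24), $P(N\ge N_0)\ge\epsilon$ for large $n$. This proves part 1.

For a hard search, the event $\{N\ge N_0\}$ is decided by $(\Gamma,\mathbf y)$ and independent randomness. Data processing, Theorem 1, and (20) give

$$\begin{aligned}Q(N\ge N_0)\ln\frac1{P(N\ge N_0)}&\le D(Q_{\Gamma,\mathbf y}\|P_{\Gamma,\mathbf y})+\ln2\\&\le\Big(\theta_0+\frac{2K_1K_2}{V_A+V_Z}\,\eta+o(1)\Big)\ell.\end{aligned}$$

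In setting (b), $\eta=0$, so (24) and (25) prove part 3.

In setting (a), $\eta=C-R$. Since $V_Z$ increases with $R$, the coefficient of $\eta$ is bounded in terms of $\gamma$ for $R\ge C/2$. For $R<C/2$, part 2 follows from part 1 once $K\ge2/C$. ∎

## Appendix C. Proof of Theorem 4

*1) Index of the correct TEP.* Let $j$ be the number of MRB positions outside the $k$ most reliable positions. Then $2^j$ is the number of codewords that vanish on those $k$ positions, so $\mathbb E[2^j\mid\boldsymbol\alpha]\le2$. Also, $\sum_{i\in B}h_\rho(\alpha_i)\le X+j\ln2$. By Arıkan's inequality, the index $G$ of $\mathbf z_B$ in the list satisfies

$$\mathbb E[G^\rho\mid\boldsymbol\alpha]\le2e^{\rho X}.\tag{26}$$

*2) The threshold tests.* Let $C'=C$ for the SISR and $C'=C_{\rm H}(R)$ for the HISR. In each case $\xi=\frac14(C'-R)\ln2>0$. We claim that, except with probability $e^{-\Omega(n)}$,

- (i) every TEP has conditional probability at most $1/2$;
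- (ii) $\Pi(\mathbf z)\ge\vartheta2^{k-n}$;
- (iii) $\Pi(\mathbf d)<\vartheta2^{k-n-1}$ for every other $\mathbf d\in\mathbf z+\mathcal C$.

Fix $\sigma\in(0,1)$ such that the Rényi entropy of order $1-\sigma$ of any bit exceeds its Shannon entropy by at most $\xi$. Call a $k$-set $B'$ *near* if at most $\xi'n$ of its elements lie outside the $k$ most reliable positions. Let $\Pi_{B'}$ be the distribution $\Pi$ formed with $B'$ in place of $B$.

For a sufficiently small constant $\xi'>0$, there are at most $e^{\sigma\xi n/2}$ near sets. The true MRB is near except with probability at most $2^{1-\xi'n}$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $\boldsymbol\alpha$ is within any fixed distance of that of $A$, except with probability $e^{-\Omega(n)}$. If this distance and $\xi'$ are small enough, then (i) holds, and every near $B'$ satisfies

$$H(\Pi_{B'})\le n(1-C')\ln2+\xi n\le(n-k)\ln2-2\xi n.$$

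For such $\boldsymbol\alpha$ and $B'$,

$$2^{-\sigma(n-k)}\sum_{\mathbf d}\Pi_{B'}(\mathbf d)^{1-\sigma}\le e^{-\sigma\xi n}.\tag{27}$$

Given $\boldsymbol\alpha$ and the code, $\mathbb E[\Pi(\mathbf z)^{-\sigma}]\le\sum_{\mathbf d}\Pi(\mathbf d)^{1-\sigma}$. This is an equality for the SISR. For the HISR, it follows from the arithmetic–geometric mean inequality applied to the parity factors. By Markov's inequality and (27), condition (ii) fails with probability at most $\vartheta^\sigma e^{-\sigma\xi n}$ when $B$ is near.

For (iii), fix a near $B'$ without conditioning on the code. By (27), at most $(2/\vartheta)^{1-\sigma}2^{n-k}e^{-\sigma\xi n}$ patterns have $\Pi_{B'}(\mathbf d)\ge\vartheta2^{k-n-1}$. Each pattern other than $\mathbf z$ lies in $\mathbf z+\mathcal C$ with probability at most $2^{k-n}$. A union bound over these patterns and the near sets proves the claim.

Under (i)–(iii), the test (14) accepts the correct TEP and no other. By (17), (21), (25), and (26), there is an integer $L'=L\epsilon^{o(1)}$ with $\mathbb EG^\rho\le L'^\rho\epsilon/2$. Truncate the list at $L'$. For large $n$, the error rate is at most $\epsilon/2+e^{-\Omega(n)}\le\epsilon$, and

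$$N_a\le\mathbb E\min\{G,L'\}+L'e^{-\Omega(n)}\le L'^{1-\rho}\,\mathbb EG^\rho+L'e^{-\Omega(n)}\le L'\epsilon.$$

This proves parts 1 and 2. For the SISR, $\Pi$ is the true likelihood. Thus (ii) and (iii) also show that, for $R<C$, the transmitted codeword uniquely minimizes the WHD except with probability $e^{-\Omega(n)}$.

*3) The blind search.* Put $\beta=\rho/(1+\rho)$, and stop at

$$N=\min\big\{2^k,\lceil e^{\beta X+x_0}\rceil\big\},\qquad x_0=\frac{n\Lambda(\beta)+\ell+\ln(12n)}\rho.$$

This index is a function of $\widetilde{\boldsymbol\alpha}$. Since $\rho(1-\beta)=\beta$, (26) and (17) give

$$\Pr(G>N)\le2e^{-\rho x_0}\,\mathbb Ee^{\beta X}\le\epsilon/2.$$

With minimum-WHD output, the error rate is therefore at most $\epsilon$ for large $n$. By (17) again,

$$\mathbb Ee^{\beta X+x_0}\le\exp\Big(\frac\ell\rho+\frac{n\Lambda(\beta)}\beta+o(\ell)\Big).\tag{28}$$

Let $t'$ maximize $\Lambda(\beta,\cdot)$, so that $t'\to t_R$. The derivative of $x\mapsto\Lambda(x,t')/x$ is $\frac12\operatorname{Var}\psi_{t'}(A)+O(x)$. Hence

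$$\frac{\Lambda(\rho)}\rho-\frac{\Lambda(\beta)}\beta\ge\frac{\Lambda(\rho,t')}\rho-\frac{\Lambda(\beta,t')}\beta=\rho^2\Big(\frac{V_A}2+o(1)\Big).$$

Substituting into (28) and using (20), (21), and (25) yields $\ln N_a\le\ln L-\theta_0\ell+o(\ell)$. This proves part 3. ∎

## References

[1] C. Yue, M. Shirvanimoghaddam, B. Vucetic, and Y. Li, "A revisit to ordered statistics decoding: Distance distribution and decoding rules," *IEEE Trans. Inf. Theory*, 2021, arXiv:2004.04913.

[2] M. P. C. Fossorier and S. Lin, "Soft-decision decoding of linear block codes based on ordered statistics," *IEEE Trans. Inf. Theory*, 1995.

[3] W. Jin and M. Fossorier, "Probabilistic sufficient conditions on optimality for reliability based decoding of linear block codes," in *Proc. IEEE ISIT*, 2006.

[4] Y. Wu and C. N. Hadjicostis, "Soft-decision decoding using ordered recodings on the most reliable basis," *IEEE Trans. Inf. Theory*, 2007.

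[5] C. Yue, M. Shirvanimoghaddam, G. Park, O.-S. Park, B. Vucetic, and Y. Li, "Probability-based ordered-statistics decoding for short block codes," *IEEE Commun. Lett.*, 2021.

[6] Q. Wang, J. Liang, P. Yuan, K. R. Duffy, M. Médard, and X. Ma, "Guessing decoding of short blocklength codes," arXiv:2511.12108, 2025.

[7] T. Akyıldız and H. Mahdavifar, "Cost-aware neural early stopping for local constraint OSD decoders," arXiv:2603.20385, 2026.

[8] C. Yue, C. She, B. Vucetic, and Y. Li, "The guesswork of ordered statistics decoding: Guesswork complexity and decoder design," arXiv:2403.18488, 2024.

[9] G. Lechner and C. Pacher, "Estimating channel parameters from the syndrome of a linear code," arXiv:1310.6427, 2013.

[10] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, 1997.

[11] M. Peleg, A. Sanderovich, and S. Shamai, "On extrinsic information of good binary codes operating over Gaussian channels," *Eur. Trans. Telecommun.*, 2007.

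[12] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

[13] H. Roozbehani and Y. Polyanskiy, "Low density majority codes and the problem of graceful degradation," arXiv:1911.12263, 2019.

[14] V. I. Bogachev, M. Röckner, and S. V. Shaposhnikov, "Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations," *J. Funct. Anal.*, 2016.

[15] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, 2017.

[16] Y. Altuğ and A. B. Wagner, "Moderate deviations in channel coding," *IEEE Trans. Inf. Theory*, 2014.

[17] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, 1996.

[18] C. E. Shannon, "Certain results in coding theory for noisy channels," *Information and Control*, 1957.
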